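\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\begin{frontmatter}
\title{A short proof of the lattice theorem for the Student Project Allocation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Student Project Allocation problem with lecturer preferences over students ({\sc spa-s}), students strictly rank projects, lecturers strictly rank students, and both projects and lecturers have capacities. A theorem of Ayegba, Olaosebikan and Manlove states that the stable matchings of any instance form a distributive lattice, whose meet and join give each student the better and the worse of her two projects. We give a short, self-contained proof. A single count, organised by cutoff scores, shows that at each lecturer the meet and the join are the two given matchings, up to exchanging the students of some full projects. Feasibility and stability then follow for both operations together. The proof uses no induction, matroids or fixed points, and no earlier result on stable matchings.
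\end{abstract}
\end{frontmatter}

\section{Introduction}
\noindent In a two-sided matching problem, agents must be allocated to one another according to their preferences and capacities. The usual requirement is \emph{stability}: no two agents should both gain by abandoning the allocation for each other. Gale and Shapley \cite{GS} showed that stable matchings always exist in the Stable Marriage problem ({\sc sm}) and in its many-to-one version, the Hospital Residents problem ({\sc hr}).

\medskip
\noindent The Student Project Allocation problem with lecturer preferences over students ({\sc spa-s}) adds a second level of capacities to {\sc hr}. Students apply for projects, and each project belongs to a lecturer who can supervise only a limited number of students in total. Abraham, Irving and Manlove \cite{AIM} proved that every instance has a stable matching, and gave algorithms for the student-optimal and the lecturer-optimal ones. They also showed that a project, unlike a hospital, can receive different numbers of students in different stable matchings. Arguments for {\sc hr} that count students hospital by hospital therefore do not carry over directly.

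\subsection{Related work}
\noindent That the stable matchings in {\sc sm} form a distributive lattice is due to Conway (see \cite{Knuth}); for {\sc hr}, see \cite{GI}. Olaosebikan \cite{O} studied the question for {\sc spa-s} when the projects on each student's list belong to different lecturers. The unrestricted statement is the main theorem of Ayegba, Olaosebikan and Manlove \cite[Theorem~4.1]{AOM}. Their argument starts from the Unpopular Projects Theorem of \cite{AIM}, develops four lemmas by following sequences of displaced students, and then treats the meet and the join in four lemmas each, with a case analysis over the types of blocking pair.

\medskip
\noindent A more conceptual route passes through general theory. As observed in \cite{AIM}, {\sc spa-s} fits into Fleiner's model of matroid kernels \cite{F01,F03}, and lattice theorems for general choice functions were proved by Fleiner \cite{F03} and Alkan \cite{Alkan}. Closely related models with nested capacities appear in \cite{BFIM,Huang}. Written out in full, this route has several layers. One builds two ordered matroids on the student--project pairs and identifies their kernels with the stable matchings. One then proves that greedy choice in a matroid is substitutable and monotone in size, represents kernels by fixed points, and shows by counting that the fixed points form a sublattice. Finally, the lattice operations are translated back into assignments.

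\medskip
\noindent The tool we use, cutoff scores, is also well established. Azevedo and Leshno \cite{AL} showed that, with a single level of capacities, market-clearing cutoffs are closed under coordinatewise minimum and maximum. Bir\'o and McBride \cite{BM} described stability under common quotas by giving each quota a cutoff, for use in integer programs. Our proof borrows both ideas. The step from local inequalities to equalities by counting all assigned students is the classical one from {\sc sm}, and underlies the general theory as well.

\subsection{Our contributions}
\noindent We prove the theorem of \cite{AOM}, including its description of the meet and the join, directly from the definitions. The main point is Lemma~\ref{lem:exchange}. Given two stable matchings, we first compare a lecturer's two cutoffs. Any project of hers whose cutoffs are ordered the opposite way turns out to be full in both matchings, and the meet and the join merely exchange its two sets of students. Of the layers of the general theory, only the count remains, and one argument proves that both the meet and the join are stable.

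\medskip
\noindent The parts of the Unpopular Projects Theorem that we need come out of the same count. We also show that the maximum of the lattice is lecturer-optimal. No lemma of \cite{AOM} is used. This independence is useful, because Lemma~3.2 of that paper fails as stated (see Section~\ref{sec:example}).

\subsection{Structure of the paper}
\noindent Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:structure} introduces cutoffs and proves the main lemma. Section~\ref{sec:lattice} deduces the lattice theorem and gives an example, and Section~\ref{sec:conclusion} closes with further questions.

\section{Preliminary Definitions}
\label{sec:prelim}
\noindent The model and the preference relations below are those of \cite{AIM,AOM}.

\subsection{The {\sc spa-s} model}
\noindent An instance $I$ consists of finite sets of students, projects and lecturers. Each student has a strictly ordered list of \emph{acceptable} projects. Each project is offered by exactly one lecturer, and $P_l$ denotes the set of projects offered by $l$. Lecturer $l$ has a strictly ordered list of the students who find some project in $P_l$ acceptable. Each project $p$ has a positive integer capacity $c_p$, and each lecturer $l$ has a positive integer capacity $d_l$. We need no relation between these capacities.

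\medskip
\noindent An \emph{assignment} $M$ gives each student $s$ either an acceptable project $M(s)$ or nothing, in which case we write $M(s)=\bot$. We append $\bot$ to the end of every student's list, so an unassigned student prefers every acceptable project to $M(s)$. Let $M(p)$ be the set of students assigned to $p$, and let $M(l)$ be the disjoint union of the sets $M(p)$ for $p\in P_l$. The assignment is a \emph{matching} if $|M(p)|\le c_p$ and $|M(l)|\le d_l$ for all $p$ and $l$. A project or lecturer is \emph{full} if its capacity is attained, and \emph{undersubscribed} otherwise.

\medskip
\noindent Let $M$ be a matching and let $p\in P_l$. The pair $(s,p)$ \emph{blocks} $M$ if $s$ prefers $p$ to $M(s)$ and one of the following holds in $M$:
\begin{itemize}
\item[(P1)] $p$ and $l$ are both undersubscribed;
\item[(P2)] $p$ is undersubscribed, $l$ is full, and $s\in M(l)$;
\item[(P3)] $p$ is undersubscribed, $l$ is full, and $l$ ranks $s$ above the worst student in $M(l)$;
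\item[(P4)] $p$ is full, and $l$ ranks $s$ above the worst student in $M(p)$.
\end{itemize}
A matching that no pair blocks is \emph{stable}. We write $\mathcal M$ for the set of stable matchings in $I$.

\subsection{Preferences over matchings and dominance}
\noindent Let $M,M'\in\mathcal M$. A student $s$ \emph{prefers} $M$ to $M'$ if she is assigned in both and prefers $M(s)$ to $M'(s)$. She is \emph{indifferent} if $M(s)=M'(s)$. We say that $M$ \emph{dominates} $M'$, written $M\preceq M'$, if every student prefers $M$ or is indifferent.

\medskip
\noindent A lecturer $l$ is \emph{indifferent} if $M(l)=M'(l)$. She \emph{prefers} $M'$ to $M$ if the sets $M'(l)\setminus M(l)$ and $M(l)\setminus M'(l)$ have the same positive size and, for every $i$, she ranks the $i$th best student of the first set above the $i$th best student of the second. A stable matching is \emph{student-optimal} (\emph{lecturer-optimal}) if, compared with any stable matching, every student (every lecturer) prefers it or is indifferent.

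\section{Cutoffs and the Structure of Stable Matchings}
\label{sec:structure}
\noindent In this section we first replace (P1)--(P4) by one inequality, and then use it to compare two stable matchings. Number the list of each lecturer $l$ from its end by $1,2,\dots$, and call the number $v_l(s)$ given to $s$ her \emph{score}. Thus scores are positive, and better students have higher scores.

\begin{definition}[Cutoffs]
For a matching $M$, a lecturer $l$ and a project $p\in P_l$, let
\begin{align*}
t_M(l)&=\begin{cases}\min\{v_l(s):s\in M(l)\}&\text{if $l$ is full in $M$,}\\ 0&\text{otherwise,}\end{cases}\\
t_M(p)&=\begin{cases}\min\{v_l(s):s\in M(p)\}&\text{if $p$ is full in $M$,}\\ t_M(l)&\text{otherwise.}\end{cases}
\end{align*}
\end{definition}

\begin{proposition}
\label{prop:cutoff}
Let $M$ be a matching and let $p\in P_l$.
\begin{itemize}
\item[(i)] $t_M(p)\ge t_M(l)$, and $v_l(s)\ge t_M(p)$ for every $s\in M(p)$.
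\item[(ii)] $(s,p)$ blocks $M$ if and only if $s$ prefers $p$ to $M(s)$ and $v_l(s)\ge t_M(p)$.
\end{itemize}
\end{proposition}

\begin{proof}
Part (i) follows from the definition, since every student in $M(p)\subseteq M(l)$ has score at least $t_M(l)$. For (ii), suppose that $s$ prefers $p$ to $M(s)$, so that $s\notin M(p)$. If $p$ is full, the inequality is (P4). If $p$ and $l$ are undersubscribed, the inequality and (P1) both hold. If $p$ is undersubscribed and $l$ is full, the inequality says that $s$ is the worst student in $M(l)$ or is ranked above her, which is equivalent to ``(P2) or (P3)''.
\end{proof}

\begin{definition}
For $M,M'\in\mathcal M$, the assignment $M^\land=M\land M'$ gives each student $s$ the better of $M(s)$ and $M'(s)$, and the assignment $M^\lor=M\lor M'$ gives her the worse.
\end{definition}

\noindent From now on we write $t=t_M$ and $t'=t_{M'}$. Interchanging $M$ and $M'$ changes neither $M^\land$ nor $M^\lor$, so each statement below has a mirror image. In particular, when considering one lecturer $l$, we may assume that $t(l)\le t'(l)$.

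\begin{lemma}
\label{lem:exchange}
Any two stable matchings $M$ and $M'$ assign the same students, and $|M(l)|=|M'(l)|$ for every lecturer $l$. Moreover, if $t(l)\le t'(l)$ and $p\in P_l$, then:
\begin{itemize}
\item[(a)] if $t(p)\le t'(p)$, then $M^\land(p)=M(p)$ and $M^\lor(p)=M'(p)$;
\item[(b)] if $t(p)>t'(p)$, then $M^\land(p)=M'(p)$ and $M^\lor(p)=M(p)$, and $p$ is full in both $M$ and $M'$.
\end{itemize}
\end{lemma}

\begin{proof}
For every lecturer $l$ and every $p\in P_l$,
\begin{equation}
\label{eq:incl}
t(p)\le t'(p)\quad\Longrightarrow\quad M^\land(p)\subseteq M(p).
\end{equation}
Indeed, a student $s\in M^\land(p)\setminus M(p)$ would lie in $M'(p)$ and prefer $p$ to $M(s)$. By Proposition~\ref{prop:cutoff}, we would have $v_l(s)\ge t'(p)\ge t(p)$, and $(s,p)$ would block $M$.

\medskip
\noindent Next we show that, for $p\in P_l$,
\begin{equation}
\label{eq:proj}
t(l)\le t'(l)\quad\Longrightarrow\quad |M^\land(p)|\le |M(p)|.
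\end{equation}
In case (a), this follows from \eqref{eq:incl}. In case (b), we have $t(p)>t'(p)\ge t'(l)\ge t(l)$, so $p$ is full in $M$. With the mirror image of \eqref{eq:incl}, this gives
\begin{equation}
\label{eq:full}
M^\land(p)\subseteq M'(p)\quad\text{and}\quad |M'(p)|\le c_p=|M(p)|,
\end{equation}
which proves \eqref{eq:proj}.

\medskip
\noindent It follows that every lecturer $l$ satisfies
\begin{equation}
\label{eq:lect}
|M^\land(l)|\le |M(l)|.
\end{equation}
If $t(l)\le t'(l)$, sum \eqref{eq:proj} over $P_l$. Otherwise $t(l)>0$, so $l$ is full in $M$, and summing the mirror image of \eqref{eq:proj} gives $|M^\land(l)|\le|M'(l)|\le d_l=|M(l)|$.

\medskip
\noindent However, every student assigned in $M$ is assigned in $M^\land$. Summing \eqref{eq:lect} over all lecturers therefore shows that $M$ and $M^\land$ assign the same students, and that \eqref{eq:lect} is always an equality. The same holds for $M'$ by symmetry, which proves the first assertion.

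\medskip
\noindent Now let $t(l)\le t'(l)$. Equality in \eqref{eq:lect} forces equality in \eqref{eq:proj} for each $p\in P_l$. In case (a), \eqref{eq:incl} then gives $M^\land(p)=M(p)$. In case (b), \eqref{eq:full} gives $M^\land(p)=M'(p)$ and $|M'(p)|=c_p$. The statements about $M^\lor(p)$ follow, because each student belongs to as many of the sets $M^\land(p),M^\lor(p)$ as of the sets $M(p),M'(p)$.
\end{proof}

\section{The Distributive Lattice of Stable Matchings}
\label{sec:lattice}
\noindent We now show that $M^\land$ and $M^\lor$ are stable, by checking that their cutoffs are at least $\min(t,t')$ and $\max(t,t')$ respectively. The theorem follows at once.

\begin{lemma}
\label{lem:stable}
If $M$ and $M'$ are stable matchings, then so are $M^\land$ and $M^\lor$.
\end{lemma}

\begin{proof}
Fix a lecturer $l$, and assume by symmetry that $t(l)\le t'(l)$. Let $(N,u,K)$ be either of the triples
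\[
(M^\land,\ \min(t,t'),\ M),\qquad (M^\lor,\ \max(t,t'),\ M'),
\]
where the minimum and maximum are taken pointwise. Then $u(l)=t_K(l)$. By Lemma~\ref{lem:exchange}, $|N(p)|=|K(p)|$ for all $p\in P_l$, so $N$ respects the capacities of $l$ and of her projects. As $l$ is arbitrary, $N$ is a matching.

\medskip
\noindent In both cases of Lemma~\ref{lem:exchange}, the pair $(N(p),u(p))$ is either $(M(p),t(p))$ or $(M'(p),t'(p))$. Hence Proposition~\ref{prop:cutoff}(i) gives
\begin{equation}
\label{eq:scores}
v_l(s)\ge u(p)\ge u(l)\qquad\text{for all $p\in P_l$ and $s\in N(p)$.}
\end{equation}
We deduce that $t_N(l)\ge u(l)$. If $l$ is full in $N$, this follows from \eqref{eq:scores}. Otherwise $l$ is undersubscribed in $K$, and $u(l)=t_K(l)=0$.

\medskip
\noindent Likewise $t_N(p)\ge u(p)$ for each $p\in P_l$. If $p$ is full in $N$, this follows from \eqref{eq:scores}. Otherwise $p$ falls under case (a) and is undersubscribed in $K$, so
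\[
u(p)=t_K(p)=t_K(l)=u(l)\le t_N(l)=t_N(p).
\]

\noindent Finally, suppose that $s$ prefers $p\in P_l$ to $N(s)$. If $N=M^\land$, she prefers $p$ to both $M(s)$ and $M'(s)$. If $N=M^\lor$, she prefers $p$ to at least one of them. In either case, the stability of $M$ and $M'$ and Proposition~\ref{prop:cutoff}(ii) give $v_l(s)<u(p)\le t_N(p)$. Hence $(s,p)$ does not block $N$.
\end{proof}

\begin{theorem}
\label{thm:lattice}
For every instance of {\sc spa-s}, $(\mathcal M,\preceq)$ is a distributive lattice. The meet of $M,M'\in\mathcal M$ is $M\land M'$, and their join is $M\lor M'$.
\end{theorem}

\begin{proof}
Regard each student's list as a chain, with her first choice least and $\bot$ greatest. The set of all assignments is the product of these chains. It is therefore a distributive lattice, with operations $\land$ and $\lor$. By Lemma~\ref{lem:exchange}, all stable matchings assign the same students, so the product order agrees with $\preceq$ on $\mathcal M$. By Lemma~\ref{lem:stable}, $\mathcal M$ is closed under $\land$ and $\lor$. It is thus a sublattice, and inherits both distributive laws.
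\end{proof}

\noindent This completes the proof of the lattice theorem. Since every instance has a stable matching \cite{AIM}, the lattice has a minimum and a maximum. The minimum is student-optimal by definition, and cutoffs also identify the maximum.

\begin{corollary}
\label{cor:lecturers}
If $M,M'\in\mathcal M$ and $M\preceq M'$, then every lecturer prefers $M'$ to $M$ or is indifferent. In particular, the maximum of $(\mathcal M,\preceq)$ is lecturer-optimal.
\end{corollary}

\begin{proof}
Fix a lecturer $l$ and an integer $k$, and call a student $s$ on $l$'s list \emph{good} if $v_l(s)\ge k$. We claim that $M'(l)$ contains at least as many good students as $M(l)$. If $t'(l)\ge k$, then every student in $M'(l)$ is good, and $|M'(l)|=|M(l)|$ by Lemma~\ref{lem:exchange}. If $t'(l)<k$, we compare the matchings at each $p\in P_l$. When $t'(p)\ge k$, the project $p$ is full in $M'$, and all its students there are good. When $t'(p)<k$, every good student $s\in M(p)$ lies in $M'(p)$, since otherwise she would prefer $p$ to $M'(s)$ and $(s,p)$ would block $M'$. This proves the claim.

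\medskip
\noindent Now let $k$ be the score of the $i$th best student in $M(l)\setminus M'(l)$. By the claim, the set $M'(l)\setminus M(l)$, which has the same size, contains at least $i$ good students. As the two sets are disjoint, the $i$th best of these has score greater than $k$.
\end{proof}

\subsection{Example}
\label{sec:example}
\noindent Figure~\ref{fig:instance} shows a small instance. Table~\ref{tab:matchings} lists two matchings $M$ and $M'$ together with their meet and join. Their stability can be read off from the cutoffs by Proposition~\ref{prop:cutoff}(ii).

\begin{figure}[H]
\centering
\small
\begin{tabular}{lll}
\hline
\textbf{Students' preferences} & \textbf{Lecturers' preferences} & \textbf{Offers}\\
\hline
$s_1$: $p_1\;p_3$ & $l_1$: $s_2\;s_4\;s_3\;s_1$ & $p_1,p_2$\\
$s_2$: $p_3\;p_1$ & $l_2$: $s_1\;s_3\;s_4\;s_2$ & $p_3,p_4$\\
$s_3$: $p_2\;p_4$ & &\\
$s_4$: $p_4\;p_2$ & &\\
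\hline
\end{tabular}
\caption{An instance with all project capacities $1$ and both lecturer capacities $2$.}
\label{fig:instance}
\end{figure}

\begin{table}[H]
\centering
\small
\begin{tabular}{c|cccc|cccccc}
 & \multicolumn{4}{c|}{Project of} & \multicolumn{6}{c}{Cutoff of}\\
 & $s_1$ & $s_2$ & $s_3$ & $s_4$ & $p_1$ & $p_2$ & $p_3$ & $p_4$ & $l_1$ & $l_2$\\
\hline
$M$ & $p_1$ & $p_3$ & $p_4$ & $p_2$ & 1 & 3 & 1 & 3 & 1 & 1\\
$M'$ & $p_3$ & $p_1$ & $p_2$ & $p_4$ & 4 & 2 & 4 & 2 & 2 & 2\\
$M^\land$ & $p_1$ & $p_3$ & $p_2$ & $p_4$ & 1 & 2 & 1 & 2 & 1 & 1\\
$M^\lor$ & $p_3$ & $p_1$ & $p_4$ & $p_2$ & 4 & 3 & 4 & 3 & 3 & 3
\end{tabular}
\caption{Four stable matchings and their cutoffs.}
\label{tab:matchings}
\end{table}

\noindent Both lecturers have a lower cutoff in $M$ than in $M'$. Projects $p_1$ and $p_3$ fall under case (a) of Lemma~\ref{lem:exchange}, while $p_2$ and $p_4$ fall under case (b). Exchanging $M(p)$ with $M'(p)$ at the latter two projects turns $M$ into $M^\land$ and $M'$ into $M^\lor$.

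\medskip
\noindent Each lecturer receives students with scores $3,1$ in $M$ and $4,2$ in $M'$, and so prefers $M'$. Yet $s_3\in M'(l_1)\setminus M(l_1)$ also prefers $M'$. This contradicts \cite[Lemma~3.2]{AOM}, according to which $l_1$ would then prefer $M$. It also shows that the converse of the implication in Corollary~\ref{cor:lecturers}, asserted at the end of Section~3 of \cite{AOM}, is false. Neither statement is needed for Theorem~\ref{thm:lattice}.

\section{Conclusion and Open Problems}
\label{sec:conclusion}
\noindent We have derived the lattice theorem for {\sc spa-s} from one inequality describing blocking pairs and one count. The proof also explains why the varying sizes of projects do no harm. At each lecturer, the meet takes all its project sizes from the matching in which her cutoff is lower, and the join takes them from the other.

\medskip
\noindent Our argument assumes strict preferences throughout. Ayegba et al.\ \cite{AOM} ask about lattice structure when ties are allowed, under super-stability and strong stability. We have not addressed that question, and it would be interesting to know whether Lemma~\ref{lem:exchange} has an analogue in those settings.

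\end{document}
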